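# Closing the Duality Gap of Implicit Convex Functions via a Change of Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fenchel–Rockafellar dual of a composite function $f=V\circ\Phi$, with $V$ convex, depends on the pair $(V,\Phi)$ and not only on $f$. We ask when some choice of the pair closes the duality gap. For a nonnegative form of degree $2d$, we prove that a smooth pair can do so if and only if the form is a nonnegative convex polynomial in forms whose degrees divide $d$, and that every divisor of $d$ is needed. For prime $d$, the condition says that the form is a sum of squares plus a convex form. With less regularity the obstruction disappears: a $C^{1,1}$ outer function and the map $(x,\|x\|^2)$ always suffice. Finally, we reduce the polynomial version of the question to two variables. In particular, a polynomial is a sum of squares if and only if its composition with one fixed polynomial map from the plane is, where the map depends only on the dimension and the degree.

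## 1 Introduction

This paper concerns the minimization over $\mathbb R^n$ of
$$f(x)=V(\Phi(x)),$$
where $V$ is convex and $\Phi$ is continuous. Latorre [1] calls such functions *implicit convex*. He associates a dual problem with them, proves weak duality, and studies strong duality for two quartic problems.

In that theory the pair $(V,\Phi)$ is part of the data. However, one function has many such representations, and their duals can have different values. We therefore ask whether a duality gap belongs to the function or only to the way it was written.

Our main contributions are the following:

- We describe the best dual bound over all polynomial representations and show that it is attained when finite. Up to degree six, its certificates are exactly the sums of squares plus nonnegative convex polynomials (Theorem 1).
- We characterize the forms of degree $2d$ whose gap can be closed by a smooth representation (Theorem 2). The degrees needed in the inner map are exactly the divisors of $d$ (Theorem 3).
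- We show that a $C^{1,1}$ outer function closes the gap of every $C^4$ function that is bounded below, while $C^2$ representations fail for a quartic (Theorem 4).
- We transfer polynomial representations from any dimension to the plane, keeping the outer function (Theorem 5). Consequently, every even degree of $V$ is needed already in two variables.

Taking $V(y)=\|y\|^2+\gamma$ gives the sum-of-squares bounds of [4, 5], so the closest earlier results concern squares. Hilbert [3] determined when all nonnegative polynomials are sums of squares. Blekherman [6] proved that convex forms need not be sums of squares, and Saunderson [7] gave an explicit example. Theorem 3 strengthens Blekherman's theorem by replacing $\|y\|^2$ with any nonnegative convex polynomial of degree lower than that of the form. Convex polynomials composed with prescribed types of inner maps are studied in [8, 9]; here the inner map is arbitrary.

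In the smooth setting, Fefferman and Phong [10, 11] wrote nonnegative functions as sums of squares of $C^{1,1}$ functions, and Theorem 4 is deduced from their result. Taylor expansion shows that squares of $C^2$ functions do not suffice [12]. Theorem 2 extends that obstruction to arbitrary convex outer functions. In the plane, restriction to curves was used in [13, 14] to construct particular polynomials requiring many squares or even powers. Theorem 5 also restricts to curves, but it treats all polynomials of a given degree at once.

The paper is organized as follows. Section 2 defines the problem and analyzes polynomial representations. Section 3 contains the strong duality results, and Section 4 the reduction to the plane. Section 5 concludes. The technical proofs for Section 2 are in Appendix A.

**Notations.** A *form* is a homogeneous polynomial, and *sos* means a sum of squares of polynomials. For a polynomial $f$, $\|f\|_\infty$ is the largest absolute value of a coefficient. Given positive integer weights $d_i$, we put $\Delta_t y=(t^{d_i}y_i)_i$, and the monomial $y^\alpha$ has *weighted degree* $\sum_i d_i\alpha_i$. The class $C^{r,1}$ consists of the $C^r$ functions whose $r$-th derivatives are locally Lipschitz. We write $z_+=\max(z,0)$. The constant $C$ may change from line to line.

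## 2 Problem Definition and General Properties

We first express the dual value as a nonnegativity certificate. We then show that the search over all polynomial representations takes place in a finite-dimensional space.

### 2.1 Representations and Their Dual Values

**Definition 1.** A *representation* of $f:\mathbb R^n\to\mathbb R$ is a pair $(V,\Phi)$ with $f=V\circ\Phi$, where $V:\mathbb R^m\to\mathbb R$ is convex, $\Phi:\mathbb R^n\to\mathbb R^m$ is continuous, and $m$ is arbitrary. It is *polynomial*, or *of class* $C^r$, if both $V$ and $\Phi$ are. Following [1], let $V^*$ be the convex conjugate of $V$, and put
$$L(x,\sigma)=\langle\sigma,\Phi(x)\rangle-V^*(\sigma),\qquad g(\sigma)=\inf_xL(x,\sigma),$$
$$D^+=\{\sigma\in\operatorname{dom}V^*: L(\cdot,\sigma)\text{ is convex}\}.$$
The *dual value* is $\delta(V,\Phi)=\sup_{\sigma\in D^+}g(\sigma)\le\inf f$. The representation is *exact* if $\delta(V,\Phi)=\inf f>-\infty$.

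A term added directly to the Lagrangian, as in [1], corresponds to a coordinate in which $V$ is linear. The requirement in [1] that $\Phi$ be nonlinear can always be met by appending an unused coordinate.

**Example 1.** Let $f(x)=x^4-x^2+1$. For $V(y)=y_1^2+y_2^2$ and $\Phi(x)=(x^2-1,x)$, we have $g(0)=0$ and
$$g(\sigma)\le\tfrac12L(1,\sigma)+\tfrac12L(-1,\sigma)=-\tfrac14\|\sigma\|^2.$$
Thus $\delta=0$. For $V(y)=y^2+\frac34$ and $\Phi(x)=x^2-\frac12$, we get $\delta=\frac34=\min f$.

**Proposition 1.** Let $\gamma\in\mathbb R$.

(a) If $\delta(V,\Phi)\ge\gamma$, then $f-\gamma=U\circ\Phi+k$, where $U$ and $k$ are nonnegative and convex, $U-V$ is affine, and $k$ is an affine function of $\Phi$.

(b) If $f-\gamma=W\circ\Psi$, with $W\ge0$ convex and $\Psi$ continuous, then $\delta(W+\gamma,\Psi)\ge\gamma$.

The identity in (a) has the shape required in (b), with $W(y,x)=U(y)+k(x)$ and $\Psi(x)=(\Phi(x),x)$. This pair is polynomial, or $C^r$, whenever $(V,\Phi)$ is.

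**Definition 2.** We denote by $\mathcal I$ the set of polynomials $W\circ\Psi$, where $W$ is a nonnegative convex polynomial and $\Psi$ is a polynomial map.

The set $\mathcal I$ is a convex cone. It is stable under polynomial substitutions and contains all sos polynomials. By Proposition 1, the supremum of $\delta(V,\Phi)$ over the polynomial representations of $f$ is
$$f^{\rm ic}=\sup\{\gamma:f-\gamma\in\mathcal I\}.$$

### 2.2 The Best Polynomial Representation

We use three elementary facts throughout.

**Lemma 1.** Let $W\ge0$ be a finite convex function.

(a) If $W$ is bounded on a line, it is constant on every parallel line.

(b) If $W$ is a polynomial, there is an orthogonal projection $\Pi$ with $W=W\circ\Pi$ and $\|\Pi y\|^2\le C(1+W(y))$.

(c) Suppose that $W(u,w)$ is a polynomial in $w$ for every $u$, and that $W(0,\cdot)$ has degree at most two. Then
$$W(u,w)=\|Bw+\alpha(u)\|^2+k(u),$$
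with $B$ a matrix, $\alpha$ affine, and $k\ge0$ convex.

Let $\mu(x)$ be the vector of all monomials of degrees $1,\dots,d$, each weighted by its degree.

**Theorem 1.** Let $f$ be a polynomial of degree at most $2d$ in $n$ variables.

(a) We have $f\in\mathcal I$ if and only if $f=W\circ\mu$ for a nonnegative convex polynomial $W$. Every such $W$ has weighted degree at most $2d$ and satisfies $\|W\|_\infty\le C_{n,d}\|f\|_\infty$.

(b) The polynomials in (a) form a closed cone. In particular, if $f^{\rm ic}$ is finite, some polynomial representation attains it.

(c) If $d\le3$, then $f\in\mathcal I$ if and only if $f$ is an sos polynomial plus a nonnegative convex polynomial.

**Corollary 1.** All polynomials of degree at most $2d$ in $n$ variables that are bounded below have exact polynomial representations if and only if $n=1$, $d=1$, or $(n,d)=(2,2)$. In every other case, some nonnegative polynomial has $f^{\rm ic}=-\infty$.

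*Proof.* In the three listed cases, $f-\inf f$ is sos by Hilbert's theorem [3]. For the others, take one of the nonnegative polynomials of Motzkin and of Choi and Lam (see [15]):
$$f_M=x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1,$$
$$f_{CL}=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2-4x_1x_2x_3+1.$$
Suppose that $f-\gamma\in\mathcal I$. Since $f$ is constant on the coordinate axes, the convex summand in Theorem 1(c) is bounded on them. It is therefore constant by Lemma 1(a), and $f-\gamma$ is sos.

The exponents of the polynomials being squared lie in half the Newton polytope of $f-\gamma$ [15]. For $f_M$, the available monomials are $1,x_1x_2,x_1^2x_2,x_1x_2^2$, which force a nonnegative coefficient of $x_1^2x_2^2$. For $f_{CL}$, they are $1,x_1x_2,x_2x_3,x_3x_1$, which cannot produce $x_1x_2x_3$. Both conclusions are contradictions. ∎

## 3 Strong Duality Results for Smooth Representations

We now allow $V$ and $\Phi$ to be non-polynomial. We first characterize the forms that have an exact smooth representation. We then show that no inner degree in the characterization is superfluous, and that smoothness cannot be dropped.

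### 3.1 Minimization of Forms

**Definition 3.** A *graded decomposition* of a form $f$ of degree $2d$ is an identity $f=T(P_1,\dots,P_M)$, where $P_i$ is a form of degree $d_i\ge1$, and $T$ is a nonnegative convex polynomial with $T(\Delta_ty)=t^{2d}T(y)$ for the weights $d_i$.

On the $i$-th coordinate axis, $T$ is either zero or a positive multiple of an even power $y_i^{2d/d_i}$. In the first case $T$ does not depend on $y_i$, by Lemma 1(a). After deleting such coordinates, we have
$$d_i\mid d\quad\text{and}\quad 2d/d_i\le\deg T\qquad\text{for all }i.\tag{1}$$

**Theorem 2.** For a nonnegative form $f$ of degree $2d\ge4$, the following are equivalent:

1. $f$ has an exact representation of class $C^{2d}$;
2. $f$ has an exact polynomial representation;
3. $f$ has a graded decomposition in which every $d_i$ divides $d$.

If $d$ is prime, they are also equivalent to each of:

4. $f$ has an exact representation of class $C^d$;
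5. $f$ is the sum of an sos form and a convex form, both of degree $2d$.

*Proof.* Assume $f\ne0$. Since $\min f=0$, Proposition 1(b) gives $3\Rightarrow2$, and $2\Rightarrow1\Rightarrow4$ is clear. Convex forms of even degree are nonnegative, so $5\Rightarrow3$, with the weights $1$ and $d$.

It remains to prove $1\Rightarrow3$ and, for prime $d$, $4\Rightarrow5$. In both cases Proposition 1 gives $f=W\circ\Psi$, with $W\ge0$ convex and $W,\Psi$ of the stated class. After a translation, $\Psi(0)=0$ and $W(0)=0$.

*Step 1: adapted coordinates.* For $1\le j\le d+1$, let $E_j$ be the space of linear functionals $\lambda$ with $\lambda\circ\Psi=o(\|x\|^{j-1})$ at the origin. For $j\le d$, the Taylor term of degree $j$ of $\lambda\circ\Psi$ is a linear function of $\lambda\in E_j$, with kernel $E_{j+1}$. In a basis adapted to $E_1\supseteq\dots\supseteq E_{d+1}$, we therefore have $\Psi=(\Psi',\Psi'')$ with
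$$\Psi'_i=P_i+o(\|x\|^{d_i}),\qquad\Psi''=o(\|x\|^d),$$
where the $P_i$ are linearly independent forms of degrees $1\le d_i\le d$.

Let $K>0$ bound the Hessian of $W$ on the unit ball. Since $\nabla W(0)=0$, for small $y$ we have
$$0\le W\big(y-\nabla W(y)/K\big)\le W(y)-\|\nabla W(y)\|^2/(2K).$$
This is Glaeser's inequality, and it shows that $\sqrt W$ is Lipschitz near $0$. Hence $\sqrt{W(\Psi'(x),0)}=\sqrt{f(x)}+o(\|x\|^d)$, and
$$W(\Psi'(x),0)=f(x)+o(\|x\|^{2d}).$$

*Step 2: rescaling.* Define
$$W_\varepsilon(y)=\varepsilon^{-2d}W(\Delta_\varepsilon y,0),\qquad P^\varepsilon(x)=\Delta_\varepsilon^{-1}\Psi'(\varepsilon x).$$
Each $W_\varepsilon$ is convex and nonnegative. As $\varepsilon\downarrow0$,
$$P^\varepsilon(x)\to P(x),\qquad W_\varepsilon(P^\varepsilon(x))\to f(x).\tag{2}$$

Let $\Omega$ be the interior of $\operatorname{conv}P(\mathbb R^n)$. It is nonempty because $1,P_1,\dots,P_M$ are linearly independent. Each $y\in\Omega$ is interior to the convex hull of finitely many points $P(x_j)$. For small $\varepsilon$, it then lies in the convex hull of the points $P^\varepsilon(x_j)$. Convexity and (2) give
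$$\limsup_{\varepsilon\downarrow0}W_\varepsilon(y)<\infty\qquad(y\in\Omega).\tag{3}$$

*Step 3: proof of $1\Rightarrow3$.* Split the Taylor polynomial of order $2d$ of $W(\cdot,0)$ at the origin into parts $R_j$ of weighted degree $j$. Locally uniformly,
$$W_\varepsilon=\sum_j\varepsilon^{j-2d}R_j+o(1).$$
By (3), the parts with $j<2d$ vanish on $\Omega$, and hence identically. Thus $W_\varepsilon\to T:=R_{2d}$ locally uniformly. The limit is convex and nonnegative, and (2) gives $f=T\circ P$. Now (1) gives statement 3.

*Step 4: proof of $4\Rightarrow5$.* Write $y=(u,w)$, where $u$ collects the coordinates of weight one. Expand $W(\cdot,0)$ to order $d$ in $w$ alone, about the point $(\varepsilon u,0)$. Since $\|\Delta_\varepsilon w\|=O(\varepsilon^2)$ and the $d$-th derivatives are continuous, the remainder is $o(\varepsilon^{2d})$. Thus
$$W_\varepsilon(u,w)=R_{\varepsilon,u}(w)+o(1),$$
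where $R_{\varepsilon,u}$ is a polynomial of degree at most $d$.

The linear forms among the $P_i$ are independent, so $\operatorname{conv}P(\mathbb R^n)$ projects onto the whole $u$-space. So does $\Omega$ [2, Theorem 6.6]. For each $u$, (3) therefore bounds $R_{\varepsilon,u}$ pointwise on a nonempty open set, and hence bounds its coefficients. It follows that $W_\varepsilon$ stays bounded at every point as $\varepsilon\downarrow0$.

By [2, Theorem 10.9], a subsequence converges locally uniformly to a convex function $T\ge0$. This function is a polynomial in $w$ for every $u$, and $T\circ P=f$ by (2).

If $y$ is a convex combination of points $P(x_j)$, then
$$0\le T(\Delta_ty)\le t^{2d}\max_jf(x_j)\qquad(t>0).$$
Apply this to the points $(0,w)\in\Omega$, and let $t\to0$ and $t\to\infty$. It follows that every monomial of $T(0,\cdot)$ has weighted degree $2d$. As in (1), $T$ does not depend on the coordinates whose weight does not divide $d$.

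Since $d$ is prime, the remaining coordinates of $w$ have weight $d$, and $T(0,\cdot)$ is quadratic. Lemma 1(c) now gives $f=\sum_jh_j^2+k$, with polynomials $h_j$ and a convex function $k\ge0$. From $h_j^2\le f\le C\|x\|^{2d}$ we see that each $h_j$ is a form of degree $d$. Hence $k$ is a form of degree $2d$. ∎

**Remark 1.** If $W$ and $\Psi$ are polynomial, Steps 1–3 give a graded decomposition with $\deg T\le\deg W$.

**Remark 2.** In statement 4, $C^d$ cannot be replaced by $C^{d-1,1}$. The homogenization of $f_{CL}$ to degree $2d$ is not in $\mathcal I$. By Theorem 1(b), adding a small positive multiple of $\|x\|^{2d}$ gives a positive definite form $f\notin\mathcal I$. Nevertheless, $V(y)=y^2$ and $\Phi=\sqrt f\in C^{d-1,1}$ form an exact representation.

### 3.2 Necessity of Every Divisor

**Theorem 3.**

(a) For every $a\ge1$ there is a convex form $F$ of degree $2a$ with the following property: if $F=W\circ\Psi$, with $W$ a nonnegative convex polynomial and $\Psi$ a polynomial map, then $\deg W\ge2a$.

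(b) For every divisor $b$ of $d$ there is a form in $\mathcal I$ of degree $2d$ all of whose graded decompositions contain a form of degree $b$.

In particular, statements 3 and 5 of Theorem 2 are inequivalent for every composite $d$.

*Proof.* (a) For $a=1$ take $F(x)=x^2$. Let $a\ge2$. All constants below depend only on $a$.

We use the standard bound for an array of independent random signs with side lengths $r_1,\dots,r_q$. Its norm as a multilinear form on Euclidean spaces exceeds $C_q(\sum r_j)^{1/2}$ with probability at most $e^{-\sum r_j}$. Indeed, the norm is at most twice the maximum over a product of $1/(2q)$-nets of the unit spheres. This product can be chosen with at most $(1+4q)^{\sum r_j}$ points, and Hoeffding's inequality applies at each of them.

By a union bound, for large $N$ there is a sign array $S=(S_i)$, indexed by $i\in\{1,\dots,N\}^{2a}$, with two properties:

- Its multilinear norm is at most $C\sqrt N$.
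- Use two disjoint nonempty groups of index positions as rows and columns, and fix the remaining indices. Every resulting $r_1\times r_2$ matrix has operator norm at most $C\sqrt{\max(r_1,r_2)}$.

The union bound applies because there are only polynomially many such matrices.

For $x=(x^1,\dots,x^{2a})\in(\mathbb R^N)^{2a}$, put
$$F(x)=\|x\|^{2a}+\frac{\eta}{\sqrt N}\sum_iS_i\,x^1_{i_1}\cdots x^{2a}_{i_{2a}}.$$
The Hessian of the first term is at least $2a\|x\|^{2a-2}I$. That of the second has norm at most $C\eta\|x\|^{2a-2}$. Thus, as in [6], $F$ is convex for some $\eta\in(0,1)$ independent of $N$.

Suppose that $F=W\circ\Psi$ with $\deg W<2a$. By Remark 1 and (1), $F$ has a graded decomposition with all degrees in $\{2,\dots,a\}$. Hence $F=T\circ\mu$, where $\mu$ lists the monomials of degrees $1,\dots,a$, and $T$ is a nonnegative convex polynomial independent of the coordinates of weight one.

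By Theorem 1(a), each monomial of $T$ involves at most $2a$ of the scalar variables in $x$. Set the other variables to zero, together with the coordinates of $\mu$ containing them. Theorem 1(a), now in at most $2a$ variables, gives
$$\|T\|_\infty\le C.\tag{4}$$

Let $\mathcal P=\{B_1,\dots,B_q\}$ range over the partitions of $\{1,\dots,2a\}$ into blocks of sizes between $2$ and $a$. Note that $q\ge2$. Denote by $y_{B,i}$ the coordinate for the monomial $\prod_{j\in B}x^j_{i_j}$, and by $T_{\mathcal P}(i)$ the coefficient of $\prod_{B\in\mathcal P}y_{B,i}$ in $T$. Comparing coefficients in $F=T\circ\mu$ gives
$$\eta N^{-1/2}S_i=\sum_{\mathcal P}T_{\mathcal P}(i).\tag{5}$$

Fix $\mathcal P$ and the indices in $B_3,\dots,B_q$. Then $S$ and $T_{\mathcal P}$ become $r_1\times r_2$ matrices $\hat S$ and $\hat T$, where we may assume $r_1\ge r_2\ge N^2$. Let $z(t)$ be the point with coordinates $y_{B_j,i}=t_j$ for $j\ge3$, and all other coordinates zero. The matrix $\hat T$ is the coefficient of $t_3\cdots t_q$ in a submatrix of $\nabla^2T(z(t))$. By Lagrange interpolation, it is a linear combination of at most $C$ such submatrices, with $t\in[0,1]^{q-2}$ and coefficients bounded by $C$.

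Each of these Hessians is positive semidefinite. Its diagonal entries are at most $C$, by (4) and because $z(t)$ has at most $a$ nonzero entries. It is therefore the Gram matrix of vectors $v_\alpha$ with $\|v_\alpha\|^2\le C$. The usual factorization estimate for sign matrices (see [16]), which follows from the Cauchy–Schwarz inequality, gives
$$\Big|\sum_{\alpha,\beta}\hat S_{\alpha\beta}\langle v_\alpha,v_\beta\rangle\Big|\le C\|\hat S\|_{\rm op}\sqrt{r_1r_2}\le\frac{Cr_1r_2}{\sqrt{r_2}}\le\frac{Cr_1r_2}{N}.$$
The same bound holds for $|\langle\hat S,\hat T\rangle|$. Summing over the fixed indices, we obtain
$$\Big|\sum_iS_iT_{\mathcal P}(i)\Big|\le CN^{2a-1}.$$
Multiply (5) by $S_i$ and sum over $i$. This gives $\eta N^{2a-1/2}\le CN^{2a-1}$, which is false for large $N$.

(b) Write $d=ab$, take $F$ from (a), and put
$$f(x,t)=F(t^{b-1}x)\in\mathcal I.$$
Suppose that $f=T(P_1,\dots,P_M)$ is a graded decomposition with no $d_i$ equal to $b$. Choose $M$ minimal, so that no $P_i$ is zero.

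If $T(y)=0$, then $T$ vanishes on the segment $[0,y]$, and so on the line $\mathbb Ry$. By Lemma 1(a), the zero set of $T$ is the subspace of directions along which $T$ is constant. This subspace is invariant under all $\Delta_t$. If it were nonzero, it would contain a nonzero vector supported on coordinates of a single weight. A linear change of those coordinates would then reduce $M$.

Hence $T$ is positive away from the origin, and weighted homogeneity gives $|y_i|^{2d/d_i}\le CT(y)$. Consequently,
$$|P_i(x,1)|\le CF(x)^{d_i/(2d)}\le C\|x\|^{d_i/b}\qquad\text{for all }x.$$
A nonzero polynomial satisfies this bound both near zero and at infinity only if $d_i/b$ is an integer. Thus $d_i\ge2b$ for all $i$, and $\deg T\le a$. The identity $F(x)=T(P(x,1))$ contradicts (a). ∎

### 3.3 Outer Functions with a Lipschitz Gradient

We use the Fefferman–Phong theorem [10], proved in detail in [11]: *every nonnegative, compactly supported $C^4$ function on $\mathbb R^n$ is a finite sum of squares of $C^{1,1}$ functions.*

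**Theorem 4.** Every $f\in C^4(\mathbb R^n)$ that is bounded below has an exact representation with $\Phi(x)=(x,\|x\|^2)$ and $V\in C^{1,1}$. On the other hand, some nonnegative quartic form in four variables has no exact representation of class $C^2$.

*Proof.* The second statement follows by applying Theorem 2 to the homogenization of $f_{CL}$, which is not in $\mathcal I$.

For the first, let $f_*=\inf f$. Take a smooth partition of unity $(\chi_j)_{j\in\mathbb Z^n}$, where $\chi_j$ is supported in the interior of a closed ball $B_j$ of fixed radius centred at $j$. Write
$$\chi_j(f-f_*)=\sum_{\phi\in\mathcal F_j}\phi^2,$$
with $\mathcal F_j$ a finite family of $C^{1,1}$ functions. Their supports lie in the support of $\chi_j$. The function
$$\theta_j(x)=\max_{z\in B_j}\big(2\langle z,x\rangle-\|z\|^2\big)=\|x\|^2-\operatorname{dist}(x,B_j)^2$$
is convex and $C^{1,1}$.

For large $K_j>0$, each function $K_j\theta_j\pm\phi$ with $\phi\in\mathcal F_j$ is convex on $B_j$. It equals $K_j\theta_j$ off the support of $\phi$. It is thus locally convex everywhere, and hence convex. Define
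$$V(x,\tau)=f_*+\sum_j\sum_{\phi\in\mathcal F_j}\sum_\pm\big(K_j(\theta_j(x)-\tau)\pm\phi(x)\big)_+^2.$$
The sum is locally finite, because $\theta_j\to-\infty$ locally uniformly as $\|j\|\to\infty$ and the supports are locally finite. Each term is convex and $C^{1,1}$. At $\tau=\|x\|^2$ the terms equal $(\pm\phi(x))_+^2$, so $V\circ\Phi=f$. Since $V\ge f_*$, Proposition 1(b) gives exactness. ∎

## 4 Reduction to Problems in Two Variables

The examples in Theorem 3 use many variables. We now show that the same obstructions occur in the plane.

**Theorem 5.** For all $n,d\ge1$ there is a polynomial map $\Lambda:\mathbb R^2\to\mathbb R^n$, with $\Lambda(0,t)=0$ for all $t$, that has the following property. Let $F$ be a polynomial of degree at most $2d$ on $\mathbb R^n$, and let $W$ be any nonnegative convex polynomial. Then $F\circ\Lambda=W\circ G$ for some polynomial map $G$ if and only if $F=W\circ H$ for some polynomial map $H$.

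*Proof.* One direction follows by taking $G=H\circ\Lambda$. For the other, we construct a map $\Lambda$ that sends vertical lines to the points of a grid, and disjoint rational curves to its lines.

Let $\Gamma=\{0,\dots,2d\}^n$ and $\pi(x)=\sum_i(2d+1)^{i-1}x_i$. The numbers $s_p=\pi(p)$, $p\in\Gamma$, are distinct. A *grid line* is a line $\ell$ that meets $\Gamma$ and is parallel to a coordinate axis. It contains $2d+1$ points of $\Gamma$. Let $x_\ell(s)$ be its affine parametrization with $\pi(x_\ell(s))=s$.

*Step 1: the curves.* Put
$$v_\ell(s)=c_\ell\prod_{p\in\Gamma\setminus\ell}(s-s_p),$$
where the $c_\ell$ are distinct powers of a large number. The products have the same degree and simple real roots, and such roots remain real under small real perturbations of the coefficients. We may therefore arrange that, for $\ell\ne\ell'$, the difference $v_\ell-v_{\ell'}$ has only real roots and is nonzero at $s_p$ whenever $p\in\Gamma\cap(\ell\cup\ell')$.

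Let $Z$ be the finite set of roots of these differences other than the numbers $s_p$. Define
$$w_\ell(s)=v_\ell(s)\prod_{z\in Z}(s-z).$$
Then $w_\ell$ has only real roots, and $w_\ell(s_p)\ne0$ exactly when $p\in\ell$. Moreover, every complex root of $w_\ell-w_{\ell'}$ is a root of $w_\ell$. Hence no two of the polynomials
$$e_\ell(s,t)=t\,w_\ell(s)-1$$
have a common complex zero. By the Nullstellensatz, they generate pairwise comaximal ideals of $\mathbb R[s,t]$.

*Step 2: the map.* Let $h(s)=\prod_{p\in\Gamma}(s-s_p)$, and choose $\Lambda_0\in\mathbb R[s]^n$ with $\Lambda_0(s_p)=p$ for all $p\in\Gamma$. The vector $(x_\ell-\Lambda_0)w_\ell$ vanishes at every $s_p$, so it equals $h\rho_\ell$ for some $\rho_\ell\in\mathbb R[s]^n$.

The Chinese remainder theorem gives $\Theta\in\mathbb R[s,t]^n$ with $\Theta\equiv t\rho_\ell\pmod{e_\ell}$ for every $\ell$. The map $\Lambda=\Lambda_0+h\Theta$ satisfies
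$$\Lambda(s_p,t)=p,\qquad\Lambda\big(s,1/w_\ell(s)\big)=x_\ell(s).\tag{6}$$

*Step 3: recovering $H$ on the grid lines.* Suppose that $F\circ\Lambda=W\circ G$. Replacing $G$ by $\Pi G$ as in Lemma 1(b), we may assume
$$\|G\|^2\le C(1+F\circ\Lambda).\tag{7}$$
By (6) and (7), the polynomial map $G(s_p,\cdot)$ is bounded. It is therefore a constant vector $G_p$.

The rational map $G_\ell(s)=G(s,1/w_\ell(s))$ can have only real poles. It also satisfies
$$\|G_\ell(s)\|^2\le C\big(1+F(x_\ell(s))\big).$$
Thus it has no poles and is a polynomial map of degree at most $d$. For $p\in\Gamma\cap\ell$ we have $G_\ell(s_p)=G_p$.

Let $H$ be the interpolant of the values $H(p)=G_p$, $p\in\Gamma$, with degree at most $2d$ in each variable. The maps $H\circ x_\ell$ and $G_\ell$ have degree at most $2d$ and agree at $2d+1$ points, so they coincide. Hence $W\circ H=F$ on every grid line.

*Step 4: leaving the grid lines.* On $[0,1]$, the polynomial $t\mapsto W(ty)$ lies between $0$ and $W(0)+W(y)$. Its degree is at most $\deg W$. Interpolation therefore gives $W(\lambda y)\le C_\lambda(1+W(y))$ for each $\lambda\in\mathbb R$, uniformly in $y$. By convexity, for fixed real numbers $\lambda_1,\dots,\lambda_J$,
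$$W\Big(\sum_j\lambda_jy_j\Big)\le\frac1J\sum_jW(J\lambda_jy_j)\le C\Big(1+\sum_jW(y_j)\Big).\tag{8}$$

Fix $x'\in\mathbb R^{n-1}$. By Lagrange's formula, $H(x_1,x')$ is a linear combination of the vectors $H(x_1,p')$, $p'\in\{0,\dots,2d\}^{n-1}$, with coefficients independent of $x_1$. Step 3 and (8) give
$$0\le W(H(x_1,x'))\le C\Big(1+\sum_{p'}F(x_1,p')\Big).$$
Thus $W\circ H$ has degree at most $2d$ in $x_1$, and likewise in every other variable. Since it agrees with $F$ on $\Gamma$, it equals $F$. ∎

**Corollary 2.**

(a) With $F$ and $\Lambda$ as in Theorem 5, $F$ is a sum of $m$ squares if and only if $F\circ\Lambda$ is. Moreover, $(F\circ\Lambda)^{\rm ic}=F^{\rm ic}$.

(b) For every $a\ge2$, some polynomial in two variables has an exact polynomial representation with $\deg V=2a$, and none with $\deg V<2a$.

*Proof.* For (a), apply Theorem 5 with $W(y)=\|y\|^2$ on $\mathbb R^m$. Then apply it to $F-\gamma$ with arbitrary $W$.

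For (b), take $F$ from Theorem 3(a), and let $f=F\circ\Lambda$, with $d=a$. Then $\min f=0$, and $(F,\Lambda)$ is exact. Suppose that an exact polynomial representation has $\deg V<2a$. Write $f=U\circ\Phi+k$ as in Proposition 1(a).

Since $0\le k\le f$ and $f(0,t)=0$, Lemma 1(a) shows that $k$ depends only on $s$. A nonnegative univariate polynomial is a sum of two squares. Thus $f=W\circ G$, where $W(y,z)=U(y)+z_1^2+z_2^2$ has degree less than $2a$. Theorem 5 gives $F=W\circ H$, contradicting Theorem 3(a). ∎

## 5 Conclusions

Once a representation is required to be smooth, the duality gap can be a property of the function itself. For forms of degree $2d$, it can be removed exactly when there is a graded decomposition, and the divisors of $d$ determine which inner forms may occur. Each increase in the even degree of the outer function closes the gap of further problems, already in two variables.

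These results concern existence, and they do not give an efficient method for finding the best representation. For composite $d$, we also leave open whether the class $C^{2d}$ in Theorem 2 can be lowered to $C^d$.

## Appendix A. Technical Proofs

**Proof of Proposition 1.** (a) For $\gamma'<\gamma$, the set $\{\sigma\in D^+:g(\sigma)\ge\gamma'\}$ is nonempty. It is closed, because $g$ is upper semicontinuous and convexity of $\langle\sigma,\Phi\rangle$ passes to limits. It is bounded, because for every unit vector $u$,
$$\gamma'\le L(0,\sigma)\le V(\Phi(0)+u)-\langle\sigma,u\rangle.$$
These nested compact sets have a common point $\sigma$, and $g(\sigma)\ge\gamma$. Take
$$U(y)=V(y)-\langle\sigma,y\rangle+V^*(\sigma),\qquad k(x)=L(x,\sigma)-\gamma.$$
The function $U$ is nonnegative by the Fenchel–Young inequality, and $k$ is convex because $\sigma\in D^+$.

(b) We have $0\in D^+$ and $g(0)=\inf W+\gamma\ge\gamma$. ∎

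**Proof of Lemma 1.** (a) If $W$ is bounded on $y_0+\mathbb Rv$, then
$$W(y+tv)\le\tfrac12W(2y-y_0)+\tfrac12W(y_0+2tv)$$
is bounded in $t$. A bounded convex function on $\mathbb R$ is constant.

(b) Let $\Pi$ be the projection onto the orthogonal complement of the directions along which $W$ is constant. For a unit vector $v$ in its range, write $W(tv)=\sum_jc_j(v)t^j$. This polynomial is nonnegative and, by (a), nonconstant. So $\max_{j\ge2}|c_j(v)|>0$, and by compactness this maximum is bounded below by a positive constant.

By convexity, $r_v(t)=\sum_{j\ge2}c_j(v)t^j$ is nonnegative and nondecreasing for $t\ge0$. Equivalence of norms on polynomials of bounded degree gives, for $t\ge1$,
$$r_v(t)=\max_{0\le\tau\le1}|r_v(\tau t)|\ge c\max_{j\ge2}|c_j(v)|t^j\ge c't^2,$$
with $c,c'>0$ independent of $v$. Since $c_0(v)$ and $c_1(v)$ are bounded, the claim follows.

(c) From $0\le W(u,w)\le\frac12W(2u,0)+\frac12W(0,2w)$, we see that
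$$W(u,w)=w^TQ(u)w+2b(u)^Tw+c(u),$$
with $Q(u)$ symmetric. The function
$$w^TQ(u)w=\lim_{t\to\infty}t^{-2}W(u,tw)$$
is jointly convex and nonnegative, and it vanishes at $w=0$. By (a), $Q(u)=Q\succeq0$ is constant.

Now $2t\,b(u)^Tw+c(u)$ is convex in $u$ for all $t$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $b$ is affine. Since $W\ge0$, the vector $b(u)$ lies in the range of $Q$. Take $B=Q^{1/2}$ and $\alpha=B^\dagger b$, where $B^\dagger$ is the Moore–Penrose inverse. The remainder is $k(u)=\min_wW(u,w)$, which is convex and nonnegative. ∎

**Proof of Theorem 1.** (a) Let $f=W_0\circ\Psi\in\mathcal I$. Lemma 1(b) gives $\|\Pi\Psi\|^2\le C(1+f)$. Thus $\Pi\Psi$ has degree at most $d$ and is an affine function of $\mu$. Composing $W_0$ with this affine function gives $W$. The converse is immediate.

Now let $f=W\circ\mu$, with $W$ any nonnegative convex polynomial. Since $1$ and the components of $\mu$ are linearly independent, there are points $x_j$ such that the $\mu(x_j)$ are the vertices of a full-dimensional simplex. For $y$ in this simplex, convexity and the identity $\mu(tx)=\Delta_t\mu(x)$ give
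$$0\le W(\Delta_ty)\le\max_jf(tx_j).$$
Letting $t\to\infty$ bounds the weighted degree by $2d$. Taking $t=1$ then bounds the coefficients, by equivalence of norms.

(b) If $f_j=W_j\circ\mu\to f$, then by (a) a subsequence of the $W_j$ converges to a polynomial $W$. It is nonnegative and convex, and $f=W\circ\mu$. Attainment follows from Proposition 1(b).

(c) Write $f=W\circ\mu$ and $\mu(x)=(x,w(x))$. The coordinates of $w$ have weight at least two, so $W(0,\cdot)$ has degree at most three. Being nonnegative, it has degree at most two. Lemma 1(c) gives
$$f(x)=\|Bw(x)+\alpha(x)\|^2+k(x),$$
where $k$ is nonnegative and convex, and is necessarily a polynomial. The converse follows from Definition 2. ∎

## References

[1] V. Latorre, Duality for non-convex composite functions via the Fenchel–Rockafellar perturbation framework. arXiv:2510.05741 (2025).

[2] R. T. Rockafellar, *Convex Analysis*. Princeton University Press (1970).

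[3] D. Hilbert, Über die Darstellung definiter Formen als Summe von Formenquadraten. Math. Ann. 32 (1888).

[4] J. B. Lasserre, Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11 (2001).

[5] P. A. Parrilo, Semidefinite programming relaxations for semialgebraic problems. Math. Program. 96 (2003).

[6] G. Blekherman, Convex forms that are not sums of squares. arXiv:0910.0656 (2009).

[7] J. Saunderson, A convex form that is not a sum of squares. arXiv:2105.08432 (2021).

[8] F. Guo, Y. Guo, G. Li, Theorems of the alternative and nonnegativity certificates for systems of Jensen-type polynomials with universal quantifiers. arXiv:2611.23656 (2026).

[9] G. Fantuzzi, D. Henrion, M. Kružík, A. Murali, S. Weis, Polyconvexity with moments and sums of squares. arXiv:2604.11124 (2026).

[10] C. Fefferman, D. H. Phong, On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA 75 (1978).

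[11] P. Guan, $C^2$ a priori estimates for degenerate Monge–Ampère equations. Duke Math. J. 86 (1997).

[12] J.-M. Bony, F. Broglia, F. Colombini, L. Pernazza, Nonnegative functions as squares or sums of squares. J. Funct. Anal. 232 (2006).

[13] M. D. Choi, Z. D. Dai, T. Y. Lam, B. Reznick, The Pythagoras number of some affine algebras and local algebras. J. Reine Angew. Math. 336 (1982).

[14] T. Kowalczyk, J. Vill, On higher Pythagoras numbers of real polynomial rings. arXiv:2311.07356.

[15] B. Reznick, Some concrete aspects of Hilbert's 17th problem. Contemp. Math. 253 (2000).

[16] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman, Complexity measures of sign matrices. Combinatorica 27 (2007).
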